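# Exact Long-Run Delay in Arithmetic Coding of Non-Lattice Sources over Integer-Cost Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shayevitz, Zamir and Feder bounded the delay of arithmetic coding in terms of the most likely source letter. They asked for a characterization using the whole source distribution, and for an extension to cost channels. We determine the time-averaged distribution of the delay exactly, for every irreducible finite-state noiseless channel with integer costs and every finite-alphabet stationary ergodic source that is non-lattice relative to it. The same distribution is a lower bound for all order-preserving codes as their redundancy tends to zero. For binary output and non-dyadic memoryless sources, the time-averaged tail is at most one quarter of their bound, with equality for uniform sources. For non-lattice memoryless sources we also find the order of the tail, which depends on the order of the alphabet. Finally, we show that no bound on the expected delay in terms of the source alone holds over all cost channels.

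## I. Introduction

Arithmetic coding represents a growing source sequence by a shrinking interval, and transmits the expansion of that interval in the channel alphabet. Source intervals and channel intervals rarely line up. The first $n$ letters can therefore be decoded only after some number $D_n$ of further letters has been encoded.

Gallager [2] showed that $\mathbb E D_n$ is bounded for a memoryless source, and Savari and Gallager [3] treated noiseless channels with letter costs. For binary output and a memoryless source with largest letter probability $\alpha$, Shayevitz, Zamir and Feder [1] proved that
$$\Pr(D_n>d\mid x^n)\le 4\alpha^d\bigl(1+d\log(1/\alpha)\bigr)\tag{1}$$
for every history $x^n$. With Meron [4, Cor. 2], they later lowered the right side to $2\alpha^d(2.42+d\log(1/\alpha))$. That paper also bounds the redundancy of codes with a hard delay limit. None of these results identifies the distribution of the delay. The closing section of [1] asks for a description in terms of the entire source distribution, and for an extension to cost channels and finite-state channels.

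We answer both questions for the long-run average, assuming integer costs and a non-lattice source. For binary output, every non-dyadic memoryless source qualifies. In Theorem 1 (Section III) we prove that
$$\frac1N\sum_{n<N}\Pr(D_n>d)\to T(d),$$
where $T(d)$ is given by an explicit formula. We also prove that no order-preserving code with vanishing redundancy does better. This covers any way of rounding the intervals, adapting the model, or shrinking the intervals to release output.

In Theorem 2 (Section IV) we show that for binary output and a non-dyadic memoryless source,
$$T(d)\le\alpha^d\bigl(1+d\log(1/\alpha)\bigr),$$
with equality at every $d$ if the source is uniform. Thus on average the factor 4 in (1) can be removed, and for these uniform sources nothing more can be gained. In Section V we find the order of $T(d)$ for non-lattice memoryless sources. We also show that the least likely *channel* letter can make the mean delay arbitrarily large. This contrasts with the least likely source letter, which [1] removed from Gallager's bound.

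The proof compares two expansions of one random number at matching scales. Lochs-type theorems [5] give the limiting ratio of the numbers of digits. Joint normality theorems [6] compare digits with equal indices, which lie at very different scales. We need the relative size and position of the two intervals. For the size we use Furstenberg's argument for skew products [7]; equidistribution of log-probabilities is also familiar from redundancy analysis [8]. The main difficulty is the position, since with unequal costs the channel intervals need not form a periodic grid. We handle it with Kaufman's projection estimate [9]. The idea of deriving equidistribution from a projection theorem and entropy is due to Hochman and Shmerkin [10].

## II. Sources, Channels and Codes

Logarithms are to base 2, and $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$. For intervals $I=[x,x+\ell)$ and $J$, we write $J/I=(J-x)/\ell$.

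**Source.** The source $P$ is stationary and ergodic on $\{0,\dots,K-1\}$, with entropy rate $H$. Write $X^n=X_1\cdots X_n$, and let $\omega_n=(\dots,X_{n-1},X_n)$ be the infinite past. The coder starts at $X_1$.

A *model* $Q$ is a probability law on source sequences. It defines source intervals, starting from $[0,1)$: the interval $\mathcal I(x^n)$ has length $Q(x^n)$ and is cut, from left to right, into $\mathcal I(x^n0),\mathcal I(x^n1),\dots$. We write $\mathcal I(w\mid\omega)$ for the interval of the word $w$ under the model $P(\cdot\mid\omega)$.

**Channel.** The channel is a finite strongly connected directed graph with a given initial state. Its edges are the channel letters, and letter $e$ has a positive integer cost $c_e$. The letters leaving each state are ordered, and some state has at least two.

By the Perron–Frobenius theorem there are $\lambda>1$ and weights $\nu_s>0$ such that the numbers
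$$q_e=\lambda^{-c_e}\nu_{s'}/\nu_s\qquad(e:s\to s')$$
sum to one at each state. The capacity is $C=\log\lambda$ [11]. The letters leaving a state cut $[0,1)$, in order, into intervals $[z_e-q_e,z_e)$. Iterating gives a *channel interval* $\mathcal J(b)$ for each path $b$ from the initial state. We give that state weight 1, so a path of cost $k$ ending at $s$ has an interval of length $\nu_s\lambda^{-k}$.

Let $\mu_s$ be the stationary law of the chain with transitions $q_e$, and write $\mu_e=\mu_s$ when $e$ leaves $s$. Put
$$q=\min_e q_e,\qquad \bar c=\sum_e\mu_eq_ec_e,\qquad h=-\sum_e\mu_eq_e\log q_e=C\bar c .$$
Let $g$ be the greatest common divisor of the costs of cycles. *Binary output* means one state with two letters of cost 1.

**Arithmetic codes.** The encoder with model $Q$ emits the longest $b$ with $\mathcal I(x^n)\subseteq\mathcal J(b)$. As in [1], its delay $D_n$ is the least $d$ for which some channel interval $J$ satisfies
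$$\mathcal I(X^{n+d})\subseteq J\subseteq\mathcal I(X^n).\tag{2}$$

**General codes.** A code maps each $x^n$ to a channel path $\mathcal E(x^n)$ that is a prefix of $\mathcal E(x^{n+1})$. The whole output $B$ is assumed to be infinite almost surely. A path $b$ *determines* $x^n$ if $\Pr(X^n=x^n\mid B\text{ begins with }b)=1$. The delay $D_n$ is the least $d$ for which $\mathcal E(X^{n+d})$ determines $X^n$.

The code has *redundancy at most $r$* if, for every $\varepsilon>0$, with probability tending to one, $X^n$ is determined by a prefix of $B$ of cost at most $n(H+r+\varepsilon)/C$. It is *order-preserving* if $B$ is a lexicographically nondecreasing function of the source sequence, outside a null set.

The arithmetic code with $Q=P$ is order-preserving and has redundancy zero. Indeed, its code point is uniform in $\mathcal I(X^n)$, and a point at distance $\delta$ from the edges lies in a channel subinterval of length at least $q\delta$. Its delay in the general sense is at most that given by (2).

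**The non-lattice condition.** The source is *lattice* if there are an integer $m\ge1$ and a measurable function $\xi$ with $|\xi|=1$ such that, almost surely,
$$\xi(\omega_1)=\mathbf e\bigl(-m\log P(X_1\mid\omega_0)/C\bigr)\,\xi(\omega_0).\tag{3}$$
A non-lattice source has $H>0$. Section VI shows that a memoryless source is non-lattice if some $(\log p_a)/C$ is irrational. For binary output this holds unless the source is dyadic, meaning that every $p_a$ is an integer power of 2. Some such condition is necessary, since a fair coin has delay zero.

## III. The Delay Distribution

Define $\Phi(0,v)=1$ and, for $0<u<v\le1$,
$$\Phi(u,v)=\frac1{h\ln2}\sum_e\mu_e\int_u^v\left[\min\left\{\frac{q_e}{x-u},\ \max\Bigl(\frac{z_e}x,\frac{1-z_e}{1-x}\Bigr)\right\}-\frac{q_e}x\right]dx.\tag{4}$$
We regard $\Phi$ as a function of the interval $[u,v)$, and set
$$T(d)=\mathbb E\,\Phi\bigl(\mathcal I(X^d\mid\omega_0)\bigr),\qquad \bar D=\sum_{d\ge0}T(d).$$
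For a memoryless source, $T(d)$ is the finite sum $\sum_{|w|=d}P(w)\Phi(\mathcal I(w))$.

**Theorem 1.** *Let the channel be as in Section II, and let the source be stationary, ergodic and non-lattice.*

*(a) Suppose $\frac1n\log\frac{P(X^n)}{Q(X^n)}\to0$ in probability, as when $Q=P$. Then for every $d$, the arithmetic code with model $Q$ satisfies*
$$\lim_{N\to\infty}\frac1N\sum_{n<N}\Pr(D_n>d)=T(d).$$

*(b) For every $d$ and $\varepsilon>0$ there is $r>0$ such that every order-preserving code with redundancy at most $r$ satisfies*
$$\liminf_{N\to\infty}\frac1N\sum_{n<N}\Pr(D_n>d)\ge T(d)-\varepsilon .$$
*In particular, if its redundancy is zero, then $\liminf_N\frac1N\sum_{n<N}\mathbb ED_n\ge\bar D$.*

The idea is as follows. An efficient code must cut most intervals in nearly the true proportions, and this makes the scale of its interval equidistribute. We then allow the position of the channel intervals to depend on that scale in an arbitrary way. Even so, the relative position of a typical point is a random projection of a one-dimensional set, and has nearly full entropy. At most later times, the law of the surrounding channel intervals is therefore nearly translation invariant. This determines their density, and (4) follows by integration.

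We treat both parts in one setting. Let $Q_j$ be models, positive on all words of positive probability, and let $N_j\to\infty$ be such that
$$\Pr\left(\log\frac{P(X^{N_j})}{Q_j(X^{N_j})}>\varepsilon N_j\right)\to0\quad\text{for every }\varepsilon>0.\tag{5}$$
Let $n$ be uniform on $\{0,\dots,N_j-1\}$ and independent of the source. Let $I_n$ be the interval of $X^n$ under $Q_j$. Limits are taken as $j\to\infty$ unless stated otherwise.

The law of $\omega_n$ does not depend on $j$. Replacing $n$ by $n+i$, for fixed $i$, changes the mean of a bounded quantity by $o(1)$. Since $H>0$ and $\mathbb E[Q_j(X^n)/P(X^n)]\le1$, we have $|I_n|\to0$ in probability. The ergodic theorem also gives
$$\mathbb E\max_{|w|=L}P(w\mid\omega_0)^2\le\mathbb E\,P(X^L\mid\omega_0)\to0\qquad(L\to\infty).\tag{6}$$

**Lemma 1.** *For fixed $L$, the total variation distance between $Q_j(\cdot\mid X^n)$ and $P(\cdot\mid\omega_n)$ on words of length $L$ tends to zero in probability.*

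*Proof.* Let $\beta_i=\sum_a\sqrt{P(a\mid X^i)Q_j(a\mid X^i)}$. Kakutani's martingale
$$W=\sqrt{Q_j(X^{N_j})/P(X^{N_j})}\Big/\prod_{i<N_j}\beta_i$$
has mean one, and
$$\sum_{i<N_j}(1-\beta_i)\le\ln W+\tfrac12\ln\frac{P(X^{N_j})}{Q_j(X^{N_j})}.$$
By (5) and Markov's inequality, the left side is $o(N_j)$ in probability. Hence $\mathbb E(1-\beta_n)\to0$. Martingale convergence lets us replace $P(\cdot\mid X^n)$ by $P(\cdot\mid\omega_n)$, so
$$Q_j(X_{n+1}\mid X^n)/P(X_{n+1}\mid\omega_n)\to1$$
in probability. The product $\Pi$ of $L$ consecutive ratios also tends to one. The mean of the total variation distance is $\mathbb E(1-\Pi)^+$, which tends to zero. ∎

Let $\theta_n$ be the fractional part of $-\log|I_n|/(gC)$.

**Lemma 2.** *If $A(\omega,\theta)$ is bounded, measurable in $\omega$ and continuous in $\theta\in[0,1]$, then*
$$\mathbb EA(\omega_n,\theta_n)\to\mathbb E\int_0^1A(\omega_0,\theta)\,d\theta .$$

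*Proof.* Fix $m\ge1$ and put $\xi_j(\omega)=\mathbb E[\mathbf e(m\theta_n)\mid\omega_n=\omega]$. This is an average of $N_j$ terms, one for each value of $n$. Compare term $n+1$ of $\xi_j(\omega_1)$ with term $n$ of $\xi_j(\omega_0)$. Lemma 1 gives
$$\xi_j(\omega_1)-\mathbf e\bigl(-m\log P(X_1\mid\omega_0)/(gC)\bigr)\xi_j(\omega_0)\to0\quad\text{in }L^2.$$
Any weak limit point $\xi$ satisfies this relation exactly, so $|\xi|$ is constant by ergodicity. If it were nonzero, $(\xi/|\xi|)^g$ would satisfy (3). Therefore $\xi_j\to0$ weakly.

By Weyl's criterion, $\theta_n$ is asymptotically uniform given that $\omega_n$ lies in any fixed set of positive probability. Now approximate the map $\omega\mapsto A(\omega,\cdot)\in C[0,1]$ in mean by simple functions. ∎

Extend the family of channel intervals to $\mathbb R$ by integer translations. This does not affect (2). Intervals are counted once for each path that defines them.

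Fix a state $s$ and a real Lipschitz function $f(a,\ell)$ with compact support in $\mathbb R\times(0,\infty)$. View $f$ as a function of the interval $[a,a+\ell)$, and put
$$F(I)=\sum_{J\text{ ending at }s}f(J/I).$$
Channel intervals of cost $k$ are disjoint and have length of order $\lambda^{-k}$, so boundedly many terms are nonzero. Thus $F$ is *tame*: it is bounded, and it changes by $O(\eta)$ when the endpoints of $I$ move by at most $\eta|I|$.

**Lemma 3.** *Fix $\tau\in\mathbb R$ and put $G(I)=F(I+\tau|I|)-F(I)$. Then $\mathbb E[\phi(\omega_n)G(I_n)]\to0$ for every measurable $\phi$ with values in $[-1,1]$.*

*Proof. Step 1: reduction to an arbitrary position.* Fix $L$. Up to $o(1)$, the expectation equals
$$\mathbb E\,\frac1L\sum_{i=1}^L\phi(\omega_{n+i})G(I_{n+i}).\tag{7}$$
Write $|I_n|=\lambda^{-k-g\theta_n}$, with $k$ an integer. The intervals $J_0$ of the paths whose cost first reaches or exceeds $k$ partition $\mathbb R$. Boundedly many of them lie within distance $|I_n|$ of $I_n$.

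If $I\subseteq I_n$ and $|I|/|I_n|$ is below a suitable constant, every channel interval contributing to $G(I)$ descends from one of these $J_0$. Then $G(I)$ is a sum of boundedly many terms $G'(I/J_0)$. Here $F'$ and $G'$ are defined like $F$ and $G$, for the channel started at the final state of $J_0$ and without integer translates. They are also tame. Moreover,
$$I/J_0=t\,(I/I_n)+y,\qquad t=\kappa\lambda^{-g\theta_n},$$
where $\kappa$ belongs to a fixed finite set and $|y|$ is at most a constant $y_0$.

Put $I_i^*=\mathcal I(X^i\mid\omega_0)$ and
$$A_L(\omega,t)=\max_{|y|\le y_0}\left|\mathbb E\Bigl[\frac1L\sum_{i=1}^L\phi(\omega_i)G'(tI_i^*+y)\Bigm|\omega_0=\omega\Bigr]\right|.$$
This function is bounded and continuous in $t$.

By Lemma 1 and tameness, we may replace $I_{n+i}/I_n$ in (7) by $\mathcal I(X_{n+1}^{n+i}\mid\omega_n)$. By (6), the expected fraction of indices $i$ for which this interval is not small vanishes as $L\to\infty$. Condition on $(n,\omega_n)$, and apply Lemma 2 for each of the finitely many choices of $\kappa$ and $G'$. It remains to prove, for fixed $0<t_1<t_2$, that
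$$\mathbb E\int_{t_1}^{t_2}A_L(\omega_0,t)\,dt\to0\qquad(L\to\infty).\tag{8}$$

*Step 2: a projection estimate.* Fix $\eta\in(0,1)$ and condition on $\omega_0$. Choose a measurable maximizer $y(t)$. Split $[t_1,t_2]$ into $O(1/\eta)$ sets of diameter at most $\eta$, on each of which the expectation inside $A_L$ has constant sign. The sets of measure below $\eta^2$ contribute $O(\eta)$ to (8).

Let $t$ be uniform on one of the other sets, independently of the source, and fix a point $t_0$ of that set. The average of $A_L$ over the set is at most
$$\frac1L\sum_{i=1}^L\mathbb E\,\bigl|\mathbb E_t\,G'(tI_i^*+y(t))\bigr|.\tag{9}$$

Draw $Y$ uniformly from $I_L^*$. Then $Y$ is uniform on $[0,1)$ and determines $I_1^*,\dots,I_L^*$. Put $Z=tY+y(t)$. Let $\zeta$ be the law of $Z$ for a given value of $Y$, and let $\mathcal H_l$ be the entropy of $\lfloor2^lZ\rfloor$ under $\zeta$.

Let $Z'$ use the same $Y$ and an independent copy $t'$ of $t$. Integrating first over $Y$ gives
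$$\Pr(|Z-Z'|\le2^{-l})\le\mathbb E\min\Bigl(1,\frac{2^{1-l}}{|t-t'|}\Bigr)=O(\eta^{-2}\,l\,2^{-l}).$$
Entropy is at least minus the logarithm of the collision probability. Jensen's inequality therefore yields
$$\mathbb E\mathcal H_l\ge l-\log l-O_\eta(1).\tag{10}$$

Choose $m$ with $2^{-m}\le\eta$, and for $l\ge m$ put $\delta_l=2m-(\mathcal H_{l+m}-\mathcal H_{l-m})$. Call a level $l\le L^2$ *good* if $l\ge m$ and $\delta_l\le\eta^2$, and *bad* otherwise. Each increment of $\mathcal H_l$ is at most one, so
$$\sum_{l=m}^{L^2}\delta_l\le2m\bigl(L^2+m-\mathcal H_{L^2+m}+\mathcal H_0\bigr).$$
Since $Z$ is bounded, $\mathcal H_0=O(1)$. By (10), the expected number of bad levels is $O_\eta(\log L)$, uniformly in $\omega_0$ and $y(\cdot)$.

*Step 3: good levels.* The level of index $i$ is $l=\lfloor\log(1/|I_i^*|)\rfloor$. Suppose it is good. The function $\tilde F(z)=F'(z+t_0(I_i^*-Y))$ is bounded and has Lipschitz constant $O(2^l)$. By tameness,
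$$G'(tI_i^*+y(t))=\tilde F(Z+\tau t_0|I_i^*|)-\tilde F(Z)+O(\eta).$$

Obtain $\zeta'$ by spreading the mass of $\zeta$ uniformly within each dyadic cell of length $2^{m-l}$. On cells of length $2^{-l-m}$, the divergence of $\zeta$ from $\zeta'$ is exactly $\delta_l$. By Pinsker's inequality and the Lipschitz bound, replacing $\zeta$ by $\zeta'$ changes the mean of any translate of $\tilde F$ by $O(\eta)$. A shift by $O(2^{-l})$ changes $\zeta'$ by $O(2^{-m})$ in total variation. So the inner expectation in (9) is $O(\eta)$.

*Step 4: the remaining indices.* Call $i$ *slow* if $|I_{i+M}^*|>|I_i^*|/2$. By stationarity and (6), we can fix $M$ so that every index is slow with unconditional probability below $\eta$. Each level contains at most $M$ indices that are not slow. Also, index $L$ has level above $L^2$ with unconditional probability at most $H/L$.

Averaging over $\omega_0$, we find that the left side of (8) is $O(\eta)+O_\eta((\log L)/L)$. Let $L\to\infty$ and then $\eta\to0$. ∎

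**Lemma 4.** *For every bounded measurable $\phi$,*
$$\mathbb E[\phi(\omega_n)F(I_n)]\to\mathbb E\phi\cdot\frac{\mu_s}{h\ln2}\iint f(a,\ell)\,\frac{da\,d\ell}{\ell^2}.$$

*Proof.* Subdivide each edge $e$ into $c_e$ unit steps. This gives a finite irreducible Markov chain of period $g$, in which $s$ has stationary mass $\mu_s/\bar c$. All paths from the initial state to $s$ have the same cost $r_s$ modulo $g$.

Inside a channel interval of cost $k'<k$, consider the fraction of length covered by intervals of cost $k$ ending at $s$. It is a $(k-k')$-step transition probability of this chain. For $k\equiv r_s\pmod g$, it tends to $g\mu_s/\bar c$ as $k-k'\to\infty$.

Tile a window of length $R|I|$, apart from its ends, by channel intervals much longer than $I$ and much shorter than the window. Counting inside each tile gives
$$\frac1R\int_0^RF(I+\tau|I|)\,d\tau=\frac{g\mu_s}{\bar c}\sum_{k\equiv r_s}\frac1{\ell_k}\int f(a,\ell_k)\,da+o(1),\qquad \ell_k=\frac{\nu_s\lambda^{-k}}{|I|},$$
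uniformly in the position of $I$, as $R\to\infty$ and $|I|\to0$.

For $I=I_n$, the main term is a continuous function of $\theta_n$. Its mean over $[0,1]$ is $\frac{\mu_s}{\bar c\ln\lambda}\iint f\,\ell^{-2}\,da\,d\ell$, and $\bar c\ln\lambda=h\ln2$. For fixed $R$, Lemma 3 and bounded convergence allow us to replace $F(I_n)$ by the average on the left. Apply Lemma 2 and let $R\to\infty$. ∎

Lemma 4 extends in two ways. By approximation from above and below, $f$ may be the indicator of a bounded polygonal region separated from $\ell=0$. By conditioning on $(n,\omega_n)$, the function $\phi$ may also depend on $X_{n+1},X_{n+2},\dots$.

*Proof of Theorem 1.* For $J=[a,a+\ell)$, define $J_e$ by $J_e/J=[z_e-q_e,z_e)$. For intervals $I',I''$ of positive length, put
$$\Psi(I',I'')=\frac1{h\ln2}\sum_e\mu_e\iint\mathbf 1\{I'\subseteq J_e\subseteq I'',\ J\not\subseteq I''\}\,\frac{da\,d\ell}{\ell^2}.\tag{11}$$
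This is continuous in the four endpoints.

The paths whose rescaled intervals lie between $I'$ and $I''$ form a chain. If the chain is nonempty and $|I_n|$ is small, exactly one member has a parent whose rescaled interval is not contained in $I''$. Lemma 4 counts these parents. Hence, for every event $\mathcal A$ concerning the source as seen from time $n$,
$$\Pr\bigl(\mathcal A,\ \exists J:\ I'\subseteq J/I_n\subseteq I''\bigr)\to\Pr(\mathcal A)\,\Psi(I',I'').\tag{12}$$

We next check that
$$\Phi(u,v)=1-\Psi([u,v),[0,1)).\tag{13}$$
If $u=0$, the region in (11) is null. If $u>0$, the argument for (12) also applies to $I'=\{u\}$ and $I''=[0,1)$, since then $\ell\ge\min(u,1-u)$ on the region. The required $J$ always exists in this case, so $\Psi(\{u\},[0,1))=1$.

The right side of (13) is thus the mass of those pairs $(e,J)$, among the ones counted for $\{u\}$, in which $J_e$ has its right endpoint at some $x<v$. For given $x$, the conditions are
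$$x-u\le q_e\ell\le x,\qquad\text{and}\qquad z_e\ell>x\ \text{ or }\ (1-z_e)\ell>1-x.$$
Integrating $\ell^{-2}$ over this range gives the integrand of (4), which proves (13). In particular, $\Phi$ is continuous, lies in $[0,1]$, grows with the interval, and equals 1 when $u=0$ or $v=1$.

Let $[U,V)=\mathcal I(X_{n+1}^{n+d}\mid\omega_n)$. For small $\eta$ of either sign, let $E_\eta$ be the event that some channel interval satisfies
$$[U+\eta,V-\eta)\subseteq J/I_n\subseteq[-\eta,1+\eta).$$
Split according to the cell of a grid of mesh $|\eta|$ containing $(U,V)$. In each cell, bound $E_\eta$ from both sides by events of the form (12). Since $V>U$ almost surely and $\Psi$ is continuous,
$$\lim_{\eta\to0}\ \limsup_{j\to\infty}\ \bigl|\Pr(E_\eta)-(1-T(d))\bigr|=0.\tag{14}$$

*Part (a).* Take $Q_j=Q$ and $N_j=j$. For $\eta>0$, Lemma 1 and (2) give $E_{-\eta}\subseteq\{D_n\le d\}\subseteq E_\eta$, up to events of vanishing probability. Now apply (14).

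*Part (b).* We first attach a model to an order-preserving code of redundancy at most $r$. Let $Z\in[0,1]$ now denote the point whose channel expansion is $B$. It has no atoms, because $B$ determines the source and $H>0$.

For $P(x^n)>0$, let $\mathcal K(x^n)$ be the smallest closed interval carrying the law of $Z$ given $x^n$. For each $n$, these intervals are in lexicographic order and have disjoint interiors. Extend each to the midpoints of its neighboring gaps, or to 0 or 1 at the extremes, and call the added parts *margins*. The resulting partitions of $[0,1)$ are nested, so they are the source intervals of a model $Q$.

To bound $Q$ from below, fix $\varepsilon'>0$ and put $n'=\lceil(1+\varepsilon')n\rceil$ and $k=n'(H+r+\varepsilon')/C$. Call $x^{n'}$ *cheap* if some path of cost at most $k$ determines it. Then $X^{n'}$ is cheap with probability tending to one.

A set containing at most two extensions of each $x^n$ has vanishing probability. Indeed, for small $\delta>0$, the Shannon–McMillan theorem lets us restrict it to at most $2\cdot2^{n(H+\delta)}$ words of probability at most $2^{-n'(H-\delta)}$. So with probability tending to one, $X^n$ has three cheap extensions. Their determining paths have disjoint intervals whose closures meet $\mathcal K(X^n)$. Then $\mathcal K(X^n)$ contains the middle one, and $Q(X^n)\ge\lambda^{-k}\min_s\nu_s$. As $\varepsilon'$ is arbitrary,
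$$\Pr\left(\log\frac{P(X^n)}{Q(X^n)}>(r+\delta)n\right)\to0\qquad(n\to\infty)\tag{15}$$
for every $\delta>0$.

Suppose (b) fails. Then there are codes with redundancies $r_j\to0$ and arbitrarily large $N_j$ for which $\Pr(D_n>d)<T(d)-\varepsilon$. By (15), we can choose $N_j$ so that their models satisfy (5).

Let $J$ be the interval of $\mathcal E(X^{n+d})$. Its closure contains $\mathcal K(X^{n+d})$, which is $I_{n+d}$ without its margins. If $D_n\le d$, the interior of $J$ carries no mass from any other word of length $n$. So $J$ cannot reach past a neighboring gap, and it protrudes from $I_n$ by at most the length of a margin on each side.

For every $L$, each margin of $x^n$ lies in a single interval $\mathcal I(x^nw)$ with $|w|=L$. By Lemma 1 and (6), the margins of $I_n$ and $I_{n+d}$ are therefore $o(|I_n|)$ in probability. Hence $\Pr(D_n\le d)\le\Pr(E_\eta)+o(1)$ for every $\eta>0$, which contradicts (14). The statement about the mean follows from Fatou's lemma. ∎

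## IV. Binary Output

**Theorem 2.** *Consider binary output and a non-dyadic memoryless source with largest letter probability $\alpha$. Then*
$$T(d)\le\alpha^d\bigl(1+d\log(1/\alpha)\bigr),\qquad \bar D\le\frac1{1-\alpha}+\frac{\alpha\log(1/\alpha)}{(1-\alpha)^2}.$$
*Both are equalities for the uniform source on $K$ letters, whenever $K$ is not a power of 2.*

A bound valid for every history also bounds the time average. So for these uniform sources, (1) cannot be improved by more than a factor of 4 at any $d$, even by changing to another order-preserving code of zero redundancy.

*Proof.* Let $\Lambda(x)=\frac12\log(2x)$ for $x\le\frac12$, and $\Lambda(1-x)=-\Lambda(x)$. Let $\psi(x)=-\frac12\log(4x(1-x))$ for $x<\frac12$, and $\psi(x)=0$ otherwise. For $0<u<v<1$, formula (4) reads
$$\Phi(u,v)=\frac1{2\ln2}\int_u^v\left[\frac1{\min(x,1-x)}-\Bigl(\frac2x-\frac1{x-u}\Bigr)^+-\Bigl(\frac1{1-x}-\frac1{x-u}\Bigr)^+\right]dx,$$
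that is,
$$\Phi(u,v)=\Lambda(v)-\Lambda(u)-\psi\Bigl(\frac uv\Bigr)-\psi\Bigl(\frac{1-v}{1-u}\Bigr).\tag{16}$$

Put $\gamma=\alpha^d$. For a uniform source and $d\ge1$, the two extreme intervals have $\Phi=1$, and both $\psi$ terms vanish for all the others. The sum telescopes to
$$T(d)=\gamma\bigl(2+\Lambda(1-\gamma)-\Lambda(\gamma)\bigr)=\gamma\bigl(1+\log(1/\gamma)\bigr).$$

For the inequality we may assume $\gamma\le\frac12$, since otherwise the bound is at least one. Let $W$ be the continuous function that equals $\Lambda$ on $[\gamma,1-\gamma]$ and has slope $1/\gamma$ elsewhere. Then $W(1)-W(0)=1+\log(1/\gamma)$. It suffices to show that
$$(v-u)\Phi(u,v)\le\gamma\bigl(W(v)-W(u)\bigr)\quad\text{whenever }v-u\le\gamma,\tag{17}$$
and to sum over the source intervals.

By symmetry assume $u\le1-v$, so that $u<\frac12$ and $v\le1-\gamma/2$. If $v\le\gamma$, then (17) says $\Phi\le1$. So let $v>\gamma$. On $[\gamma/2,\gamma]$, $W$ is a chord of the concave function $\Lambda$. Hence $W\le\Lambda$ on $[\gamma/2,1-\gamma]$, and by symmetry $W(v)\ge\Lambda(v)$. If $u\ge\gamma/2$, then (17) follows from (16).

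If $u<\gamma/2$, put $x=v/\gamma\in[1,2]$ and $y=(v-u)/\gamma\in[x/2,1]$. Since $\Lambda(v)=\frac12\log(2v)+\psi(1-v)$, we have
$$\Phi(u,v)\le1-\tfrac12\log(x/y)+\psi(1-v),$$
$$W(v)-W(u)\ge1-x+y+\tfrac12\log x+\psi(1-v).$$
It is thus enough that $2(x-1)\le\log x+y\log(x/y)$. The right side is concave in $y$. At $y=1$ and $y=x/2$, the inequality follows from $\log x\ge x-1$ and $x/2\ge x-1$. This proves (17). Summing over $d$ gives the statement about $\bar D$. ∎

By Corollary 1 below, $\bar D$ is the long-run mean delay of the matched arithmetic code for these sources.

*Example: For the uniform ternary source, $\bar D=\frac32+\frac34\log3\approx2.69$. The best bound stated in [1] is about $4.34$. For a coin with probabilities $(p,1-p)$, continuity of $\Phi$ and dominated convergence give $\bar D\to\sum_d2^{-d}(1+d)=4$ as $p\to\frac12$. An almost fair coin thus has a long-run mean delay of almost four letters, while a fair coin has none.*

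## V. Cost Channels

We return to a general channel with integer costs. Let $K_s$ be the number of letters leaving $s$, and put
$$\chi=\frac1h\sum_s\mu_s(K_s-1),\qquad \sigma=\frac h{\sum_e\mu_e\min(q_e,1-q_e)} .$$
The symbol $\asymp$ denotes equality up to positive factors depending only on the source and the channel.

**Theorem 3.** *Consider a non-lattice memoryless source with positive probabilities $p_0,\dots,p_{K-1}$. Let $S=\sum_ap_a^2$ and $p_*=\max(p_0,p_{K-1})$. For $d\ge1$,*
$$T(d)\asymp\begin{cases}\max(S,p_*)^d,&S\ne p_*,\\ d\,S^d,&S=p_*.\end{cases}$$
*If the source is also uniform, then $T(d)=\alpha^d\bigl(\chi\,d\log(1/\alpha)+O(1)\bigr)$.*

*Proof.* Put $\Delta=v-u$ and $\delta=\min(u,1-v)$. If $\Delta\le q\delta$, the minimum in (4) is attained by its second argument. At each state, the term with $z_e=1$ then cancels the terms $q_e/x$. Thus
$$\Phi(u,v)=\int_u^v\rho(x)\,dx,\qquad\rho(x)=\frac1{h\ln2}\sum_{e:\,z_e<1}\mu_e\max\Bigl(\frac{z_e}x,\frac{1-z_e}{1-x}\Bigr).\tag{18}$$
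Since $\rho(x)\asymp1/\min(x,1-x)$, we get $\Phi\asymp\Delta/\delta$ in this case. If $\Delta>q\delta$, apply (18) to the central subinterval of length $q\Delta/4$. Monotonicity gives $\Phi\asymp1$. In both cases,
$$\Phi(u,v)\asymp\frac\Delta v+\frac\Delta{1-u}.$$

The words of length $d$ that begin with exactly $i<d$ zeros have $v\asymp p_0^i$. Their squared probabilities sum to $p_0^{2i}(S-p_0^2)S^{d-i-1}$. The word $0^d$ has $\Delta=v=p_0^d$. Treating the right edge in the same way, we obtain
$$T(d)\asymp\sum_{i=0}^d\bigl(p_0^i+p_{K-1}^i\bigr)S^{d-i},$$
which is the first claim.

For a uniform source, (18) applies to all but a bounded number of intervals at each edge. The second claim follows from $\int_\varepsilon^{1-\varepsilon}\rho=\chi\log(1/\varepsilon)+O(1)$. ∎

The exponential rate in (1) is therefore attained on average exactly when a most likely letter comes first or last in the alphabet. The quantity $-\log S$ also appears in [4], as an achievable exponent for the redundancy under a hard delay limit.

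*Example (continued): With binary output, take a non-dyadic source $(p,\frac{1-p}2,\frac{1-p}2)$ with $p>\frac13$. Its tail has order $p^d$. Moving the likely letter to the middle lowers this to $(p^2+(1-p)^2/2)^d$. If the uniform ternary source is coded into bytes, then $\chi=255/8$, and (1) fails for large $d$.*

**Theorem 4.** *Every non-lattice source satisfies $T(d)\ge1-dH/\sigma$, and hence $\bar D\ge\sigma/(2H)$. For the channel with one state and two letters of integer costs $1$ and $c$, this gives $\bar D\ge\log(1/q)/(4H)$, and $q\to0$ as $c\to\infty$.*

*Proof.* In (11), take $I'=[u,v)$ and $I''=[0,1)$. Then $v-u\le q_e\ell\le1$. For fixed $\ell$, the condition $u\in J_e$ confines $a$ to a set of length $q_e\ell$. The conditions $J_e\subseteq I''$ and $J\not\subseteq I''$ confine it to a set of length at most $(1-q_e)\ell$. Therefore
$$1-\Phi(u,v)\le\frac1\sigma\log\frac1{v-u}.$$
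Since $-\mathbb E\log P(X^d\mid\omega_0)=dH$, the bound on $T(d)$ follows. Summing its positive part gives $\bar D\ge\sigma/(2H)$.

For the two-letter channel, $h\ge q\log(1/q)$, so $\sigma\ge\frac12\log(1/q)$. Also $\lambda^{-1}+\lambda^{-c}=1$, so $\lambda\to1$ and $q=1-\lambda^{-1}\to0$. ∎

The source $(\frac13,\frac23)$ is non-lattice for every channel, because the ratio of its two log-probabilities is irrational. Its mean delay is thus unbounded over two-letter channels. No extension of the bounds of [1] to cost channels can depend on the source alone.

## VI. Sources with Memory

It remains to make the non-lattice condition checkable, and to pass from the distribution to the mean. Consider a stationary ergodic Markov source of order $k\ge0$, and a context $z$ of length $k$ with positive probability. A *loop* is a word $w$ such that $P(w\mid z)>0$ and $zw$ ends with $z$. For a memoryless source, every letter of positive probability is a loop.

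**Lemma 5.** *If $\log P(w\mid z)/C$ is irrational for some loop, the source is non-lattice. For binary output, every non-dyadic memoryless source is non-lattice.*

*Proof.* Suppose (3) holds. Let $\omega$ be a past conditioned to end with $z$, and let $R$ be an independent word of length $M$ drawn from $P(\cdot\mid z)$. Iterating (3) gives
$$\xi(\omega wR)=\mathbf e\bigl(-m\log P(w\mid z)/C\bigr)\,\xi(\omega R).$$
By the Markov property, the laws of $\omega wR$ and $\omega R$ have densities at most $1/P(zw)$ with respect to the stationary law. The two pasts share their last $M$ letters. Approximating $\xi$ in $L^1$ by functions of those letters shows that $\mathbb E|\xi(\omega wR)-\xi(\omega R)|\to0$ as $M\to\infty$. Hence $m\log P(w\mid z)/C$ is an integer.

For the second claim, suppose all $\log p_a$ are rational, with common denominator $m$. By Eisenstein's criterion, $1,2^{1/m},\dots,2^{(m-1)/m}$ are linearly independent over $\mathbb Q$. Each $p_a$ is an integer power of 2 times one of these numbers. Since the $p_a$ are positive and sum to one, each is an integer power of 2. ∎

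**Corollary 1.** *For a non-lattice stationary ergodic Markov source of any order $k\ge0$, the arithmetic code with $Q=P$ satisfies $\frac1N\sum_{n<N}\mathbb ED_n\to\bar D<\infty$.*

*Proof.* We adapt the counting argument of [1]. Let $\gamma=\gamma(d)$ be the largest conditional probability of a word of length $d$, over all finite histories. Since $H>0$, the source has no deterministic cycle, and $\gamma$ decays exponentially [1, Sec. VI].

Rescale $\mathcal I(x^n)$ to $[0,1)$. The largest channel subinterval containing an interior point $x$ has length at least $q\min(x,1-x)$. So only $O(1+\log(1/\gamma))$ of these maximal intervals meet $[\gamma,1-\gamma]$. A continuation of length $d$ violates (2) only if its interval contains an endpoint of one of them, or lies within $2\gamma$ of an edge. Thus $\Pr(D_n>d)=O(\gamma(1+\log(1/\gamma)))$, uniformly in $n$. Apply Theorem 1(a) and dominated convergence. ∎

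## VII. Summary

The time-averaged delay distribution of arithmetic coding was determined for non-lattice stationary ergodic sources over irreducible finite-state channels with integer costs. It was shown to be optimal among order-preserving codes with vanishing redundancy. For binary output and non-dyadic memoryless sources, the tail bound of [1] improves on average by a factor of 4, and uniform sources allow no further improvement. For non-lattice memoryless sources, the exponent is set by the collision probability and the two extreme letters. Over cost channels, any bound on the mean must depend on the channel.

Our equalities concern averages over time and histories; for the worst history they give only lower bounds. We have not treated codes that do not preserve order, lattice sources, or incommensurable costs. In the last case the channel intervals have no common lattice of scales, and a replacement for Lemma 2 would be needed.

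## References

[1] O. Shayevitz, R. Zamir and M. Feder, "Bounded expected delay in arithmetic coding," *Proc. ISIT*, 2006, arXiv:cs/0604106.

[2] R. G. Gallager, lecture notes, as cited in [1].

[3] S. A. Savari and R. G. Gallager, "Arithmetic coding for finite-state noiseless channels," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[4] O. Shayevitz, E. Meron, M. Feder and R. Zamir, "Delay and redundancy in lossless source coding," *IEEE Trans. Inf. Theory*, vol. 60, pp. 5470–5485, 2014.

[5] K. Dajani and A. Fieldsteel, "Equipartition of interval partitions and an application to number theory," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[6] V. Bergelson and Y. Son, "Joint normality of representations of numbers: an ergodic approach," arXiv:2208.08596.

[7] H. Furstenberg, "Strict ergodicity and transformation of the torus," *Amer. J. Math.*, vol. 83, 1961.

[8] M. Drmota, H.-K. Hwang and W. Szpankowski, "Precise average redundancy of an idealized arithmetic coding," *Proc. Data Compression Conference*, 2002.

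[9] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[10] M. Hochman and P. Shmerkin, "Equidistribution from fractal measures," *Invent. Math.*, vol. 202, 2015.

[11] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.
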